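# Exact Bang-Bang Rounding in State-Constrained Parabolic Boundary Control — Riemann Integrable versus Measurable Controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study boundary control of the heat equation in a smooth bounded domain of dimension $n\ge2$, where finitely many moments of the state (weighted means or point values) are constrained at all times. We ask whether an admissible control can be rounded to a bang-bang control without changing the moments at any time. For linear Neumann control we prove that this is possible for every Riemann integrable control. The result extends to bounded continuous nonlinear boundary conditions, Lipschitz in the state and strictly increasing in the control, if the control stays away from its bounds. Measurable controls behave differently: in the linear case, for a generic weight, a generic admissible control is uniquely determined by the history of this one moment. We characterize the weights for which every control of the linear problem can be rounded. For interior point values in the plane, only the centre of a disc has this property.

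**Key words:** Boundary control, state constraint, bang-bang principle, Lyapunov convexity theorem, convex integration, Ritz–Galerkin approximation

**AMS subject classification:** 49J30, 49J20, 93C20, 35R30

## 1 Introduction

This paper deals with parabolic boundary control problems in which finitely many weighted means or point values of the state are constrained at every time. Our aim is to decide whether an admissible control can be exchanged for a bang-bang control that gives these moments exactly the same history.

The question arises from a side condition in TRÖLTZSCH [20]. There the semidiscrete Ritz–Galerkin problems are assumed to be solvable. This is guaranteed by the hypotheses used for the exact problem: a boundary condition affine in the control and a weakly lower semicontinuous objective.

As long as the controls are not discretized, the semidiscrete problems need neither hypothesis (section 4). For $n\ge2$ the control has a spatial variable that a finite-dimensional scheme cannot resolve, so Lyapunov's convexity theorem applies at each instant. The exact state, in contrast, determines the whole boundary flux. The moments lie between these extremes, since they are finitely many functions of time produced by an infinite-dimensional state. Does the hidden convexity of the scheme survive for them?

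For the linear boundary condition $\partial w/\partial n=u$ we obtain the following answer.

- Every Riemann integrable control can be rounded exactly, for arbitrary weights, and the final state is preserved as well (Theorem 2). The same holds for continuous nonlinear boundary conditions of the class below that are strictly increasing in the control, provided the control stays away from its bounds.
- In every smooth bounded domain and for a Baire generic weight, a Baire generic admissible control is the only one with its moment history (Corollary 2). One scalar function of time then determines a function of $n$ variables.
- All admissible controls can be rounded exactly if and only if a certain space of functions on the boundary is thin. The same condition is necessary and sufficient for the solvability of all feasible problems, convex or not, whose objective depends on the state only through the moments (Theorem 4).
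- For interior point values or radial interior weights in the plane, this condition holds exactly when the domain is a disc and all weights are centred at its centre (Theorem 5).

Exact results of Lyapunov type are classical for finite-dimensional endpoint conditions, see NEUSTADT [17]. Abstract criteria in infinite dimensions are due to KINGMAN and ROBERTSON [11] and KNOWLES [12]. Where null controllability from measurable sets is known, as in APRAIZ et al. [1], these criteria apply to the final state of a linear heat equation. This gives no information on intermediate times.

For whole trajectories, the results known to us are approximate. The rounding methods of HANTE and SAGER [10] and MANNS and KIRCHES [16] reproduce the state up to an arbitrarily small error, which may violate an active constraint. The on-off controllability theorem of POUCHOL, TRÉLAT and ZHANG [18] is approximate too. Nonconvex problems with state constraints are accordingly treated by relaxation, see KOKKINIS [13]. Bang-bang theorems such as those of MACKENROTH [15] concern optimal controls only. Uniqueness from finitely many sensors is known for sources of special structure, such as the products $p(\xi)q(t)$ of RUNDELL and ZHANG [19]. Our generic result allows all admissible controls as competitors.

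Our proofs use several ideas from other work. The first is the extreme point argument of LINDENSTRAUSS [14], in the form given in [11]. The second is convex integration. Our iteration is modelled on DE LELLIS and SZÉKELYHIDI [4], and the related Baire method goes back to CELLINA [2]. The new ingredient is a family of localized oscillations that no moment detects. We construct it from null controllability [6], [8] and linear algebra over a convolution ring, a device familiar from algebraic control theory [7]. Finally, we use uniqueness for Dirichlet series, as in [19], and the classical progressing wave expansion [3].

The *control problem* (P) is to minimize

$$F(w,u)=J(w)+\int_\Sigma\chi(t,\xi,w,u)\,dS_\xi\,dt \tag{1.1}$$

subject to

$$\frac{\partial w}{\partial t}=\Delta w-w\ \text{ in }(0,T)\times\Omega,\qquad w(0)=w_o,\qquad \frac{\partial w}{\partial n}=b(t,\xi,w,u)\ \text{ on }\Sigma, \tag{1.2}$$

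$$u\in U^{ad}=\{u\in L_\infty(\Sigma):|u|\le1\}, \tag{1.3}$$

$$m_i(t):=\int_{\bar\Omega}w(t,\xi)\,d\Phi_i(\xi)\le c_i(t),\qquad t\in[0,T],\ i=1,\dots,k. \tag{1.4}$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded connected open set with $C^\infty$ boundary $\Gamma$. We put $\Sigma=(0,T)\times\Gamma$ and $\bar Q=[0,T]\times\bar\Omega$. The *weights* $\Phi_i$ are finite signed Borel measures on $\bar\Omega$, so integrable functions and Dirac measures are admitted. Further, $w_o\in C(\bar\Omega)$, $c_i\in C[0,T]$, and $J$ is continuous on $C(\bar Q)$.

The functions $b$ and $\chi$ on $\Sigma\times\mathbb R\times[-1,1]$ are bounded, measurable in $(t,\xi)$, continuous in $u$, and uniformly Lipschitz in $w$. After an affine change of the control variable, this covers the problem of [20] with its truncated nonlinearities.

*Notation.* We write $(\cdot,\cdot)_\Omega$, $(\cdot,\cdot)_\Gamma$, $(\cdot,\cdot)_\Sigma$ for the integral pairings, $\|\cdot\|_p$ for $L_p$-norms, $\tau$ for the trace, and $|E|$ for the measure of a set. The arrow $\rightharpoonup$ denotes weak-$*$ convergence in $L_\infty$. For $Y\subset L_1(\Gamma)$, the relation $g\perp Y$ means $(f,g)_\Gamma=0$ for all $f\in Y$. The Fourier transform is $\hat\phi(s)=\int e^{-\mathrm ist}\phi(t)\,dt$.

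## 2 Spectral representation of the moments

Let $(e_j)$ be a real orthonormal basis of Neumann eigenfunctions of $-\Delta+1$, with eigenvalues $\lambda_j$. The associated semigroup $S(t)$ has the kernel $G(t,\xi,\eta)=\sum_je^{-\lambda_jt}e_j(\xi)e_j(\eta)$. On bounded time intervals it satisfies the classical estimate (see [9])

$$|G|+\sqrt t\,|\nabla_\xi G|\le c\,t^{-n/2}\exp\big(-|\xi-\eta|^2/(ct)\big). \tag{2.1}$$

In particular, $\int_\Gamma|G(t,\xi,\eta)|\,dS_\eta\le ct^{-1/2}$. Define

$$(Lv)(t,\xi)=\int_0^t\!\!\int_\Gamma G(t-s,\xi,\eta)\,v(s,\eta)\,dS_\eta\,ds.$$

Cutting off the kernel for $t-s<\varepsilon$ changes $L:L_\infty(\Sigma)\to C(\bar Q)$ by $O(\sqrt\varepsilon)$ in norm. Thus $L$ is a norm limit of operators with continuous kernels, and

$$v_\nu\rightharpoonup v\quad\Longrightarrow\quad Lv_\nu\to Lv\ \text{ uniformly}. \tag{2.2}$$

Put $w[v]=S(\cdot)w_o+Lv$. The *state* of a control $u$ is the unique $w\in C(\bar Q)$ with $w=w[v]$, where $v=b(\cdot,\cdot,w,u)$ is the *flux* of $u$. Its moments are $m=m^o+Mv$, where $m^o$ depends only on $w_o$ and

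$$(M_iv)(t)=\int_0^t(K_i(t-s),v(s))_\Gamma\,ds,\qquad K_i(t)=\sum_\lambda e^{-\lambda t}f_{i\lambda},\qquad f_{i\lambda}=\sum_{\lambda_j=\lambda}\Big(\int e_j\,d\Phi_i\Big)\tau e_j. \tag{2.3}$$

Here $\lambda$ runs through the distinct eigenvalues. We have $\|K_i(t)\|_{L_1(\Gamma)}\le ct^{-1/2}$. The norms $\|f_{i\lambda}\|_\infty$ and the eigenvalue counting function grow at most polynomially. A central role is played by the space

$$Y=\operatorname{span}\{f_{i\lambda}: i=1,\dots,k,\ \lambda\text{ an eigenvalue}\}\subset L_1(\Gamma).$$

If $v(t)\perp Y$ for almost all $t$, then $Mv=0$.

**Definition:** A *twin* of $u\in U^{ad}$ is a control $\tilde u\in U^{ad}$ with the same moments on $[0,T]$. A control is *bang-bang* if its modulus is $1$ almost everywhere. An *exact rounding* of $u$ is a bang-bang twin that coincides with $u$ on $\{|u|=1\}$.

A twin of a feasible control is feasible. No Slater condition is needed for this.

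**Definition:** (P) is of *moment type* if $b$ and $\chi$ do not depend on $w$, and $J(w)=\Psi(m)$ with $\Psi$ continuous on $C([0,T],\mathbb R^k)$.

We shall use the functionals

$$\Lambda_{i\lambda}(t,v)=\int_0^te^{\lambda s}(f_{i\lambda},v(s))_\Gamma\,ds.$$

If they all vanish for a dense set of times $t$, then $v(t)\perp Y$ almost everywhere.

**Lemma 1** *Let $v\in L_\infty(\Sigma)$. If $v$ and $M_iv$ both vanish for $t_0<t<t_1$, then $\Lambda_{i\lambda}(t_0,v)=0$ for all $\lambda$.*

**Proof:** The series $\sum_\lambda e^{-\lambda t}\Lambda_{i\lambda}(t_0,v)$ converges absolutely and is analytic for $t>t_0$. On $(t_0,t_1)$ it equals $M_iv$, so it vanishes for all $t>t_0$. Letting $t\to\infty$ shows successively that each coefficient is zero. □

## 3 Known results on thin spaces and null controllability

**Definition** ([11]): A subspace $X\subset L_1(\Gamma)$ is *thin* if for every $\omega\subset\Gamma$ of positive measure there is a nonzero $g\in L_\infty(\Gamma)$ that vanishes outside $\omega$ and satisfies $g\perp X$.

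Equivalently, $X$ is not dense in any such $L_1(\omega)$. Since $n\ge2$, the surface measure has no atoms, and finite-dimensional subspaces are thin. We need a time-dependent form of the argument in [11], [14].

**Lemma 2** *Let $X$ be thin. Let $\beta(t,\xi,u)\in\mathbb R$ and $\gamma(t,\xi,u)\in\mathbb R^2$ be bounded Carathéodory functions. Suppose that*

$$(\bar\beta,\bar\gamma)=\sum_{j=1}^q\theta_j\,(\beta,\gamma)(u_j),\qquad u_j\in U^{ad}, \tag{3.1}$$

*with measurable $\theta_j\ge0$ of sum $1$. Then there is $u\in U^{ad}$ with*

$$\beta(u)(t)-\bar\beta(t)\perp X\ \text{ for almost all }t,\qquad \int_\Sigma\gamma(u)=\int_\Sigma\bar\gamma .$$

*At almost every point, $u$ equals one of the $u_j$ with $\theta_j>0$.*

**Proof:** We first show that every $E\subset\Sigma$ with $|E|>0$ carries a bounded $z\ne0$ with $z(t)\perp X$ almost everywhere. Otherwise, by the Hahn–Banach theorem, the finite sums $\sum\phi_l(t)f_l(\xi)$ with $\phi_l\in L_\infty(0,T)$ and $f_l\in X$ are dense in $L_1(E)$. Approximate each member of a countable dense subset of $L_1(\Gamma)$ by such sums. After passing to subsequences, the approximations converge in $L_1(E_t)$ for almost every section $E_t$. Hence $X$ is dense in $L_1(E_t)$ for almost all $t$, which contradicts thinness. By splitting $E$ we see that these $z$ form an infinite-dimensional space.

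Consider all measurable $\tilde\theta=(\tilde\theta_j)$, nonnegative and of sum $1$, with $\tilde\theta_j=0$ on $\{\theta_j=0\}$ and

$$\sum_j(\tilde\theta_j-\theta_j)\beta(u_j)(t)\perp X\ \text{ a.e.},\qquad\int_\Sigma\sum_j(\tilde\theta_j-\theta_j)\gamma(u_j)=0.$$

They form a nonempty weak-$*$ compact convex set. Let $\tilde\theta$ be an extreme point.

If $\tilde\theta$ is not $\{0,1\}$-valued, then two components, say the first two, are at least $\varepsilon$ on a set $E$ of positive measure. After shrinking $E$, the difference $\beta(u_1)-\beta(u_2)$ is either zero or bounded away from zero on $E$. In both cases the first step gives $\zeta\neq0$, carried by $E$, with

$$|\zeta|\le\varepsilon,\qquad \zeta\,(\beta(u_1)-\beta(u_2))(t)\perp X\ \text{ a.e.},\qquad\int_\Sigma\zeta\,(\gamma(u_1)-\gamma(u_2))=0.$$

Then both points $\tilde\theta\pm(\zeta,-\zeta,0,\dots,0)$ belong to the set, a contradiction. Take $u=\sum\tilde\theta_ju_j$. □

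**Remark 1** Every weak-$*$ limit of a sequence $(\beta,\gamma)(u^\nu)$ with $u^\nu\in U^{ad}$ has the form (3.1), with $q=4$. This is the usual consequence of Mazur's theorem, Carathéodory's theorem and Filippov's selection lemma.

**Theorem 1** ([6], [8]) *Let $\tilde\Omega$ be a smooth bounded domain, $B\subset\tilde\Omega$ an open ball and $\varepsilon>0$. There is a constant $c$ with the following property. For each $z\in L_2(\tilde\Omega)$ there is $f\in L_2((0,\varepsilon)\times B)$ with $\|f\|_2\le c\|z\|_2$ such that the solution of*

$$\tilde w_t=\Delta\tilde w-\tilde w+1_Bf,\qquad\partial\tilde w/\partial n=0,\qquad\tilde w(0)=z$$

*vanishes at $t=\varepsilon$.*

## 4 The Ritz–Galerkin problems

Let $V_h\subset H^1(\Omega)\cap C(\bar\Omega)$ be finite-dimensional. Problem $(P_h)$ is obtained from (P) by replacing $w$ with the solution $w_h:[0,T]\to V_h$ of

$$(w_h',y)_\Omega+(\nabla w_h,\nabla y)_\Omega+(w_h,y)_\Omega=(b(t,\cdot,w_h,u),y)_\Gamma,\qquad(w_h(0)-w_o,y)_\Omega=0\quad\forall y\in V_h. \tag{4.1}$$

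The controls are not discretized. As in [20], we may add a restriction $\|u-u^o\|_{\bar p}\le\epsilon$, where $u^o\in U^{ad}$ and $1\le\bar p\le\infty$. The following routine consequence of Lemma 2 motivates the rest of the paper.

**Proposition 1** *If $(P_h)$ has a feasible control, then it has an optimal control. If $b$ is nondecreasing in $u$, then every $u\in U^{ad}$ has the same state $w_h$ as some bang-bang control.*

**Proof:** The states of a minimizing sequence $u^\nu$ are bounded and uniformly Lipschitz in $t$. Along a subsequence they converge uniformly to some $w_h$. Put

$$\beta(u)=b(\cdot,\cdot,w_h,u),\qquad\gamma(u)=\big(\chi(\cdot,\cdot,w_h,u),\ |u-u^o|^{\bar p}\big).$$

For $\bar p=\infty$, use $(|u-u^o|-\epsilon)_+$ as the last component. We may assume $(\beta,\gamma)(u^\nu)\rightharpoonup(\bar\beta,\bar\gamma)$. By the Lipschitz property in $w$, the function $w_h$ solves (4.1) with flux $\bar\beta$, and the infimum is $J(w_h)+\int_\Sigma\bar\gamma_1$. Lemma 2 with $X=\tau V_h$ gives a feasible control with this state and this cost.

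For the second assertion, write $b(\cdot,\cdot,w_h,u)$ as a convex combination of $b(\cdot,\cdot,w_h,\pm1)$ and apply Lemma 2 again. □

## 5 Exact rounding of Riemann integrable controls

For the exact equation, $Y$ may be dense in $L_1(\Gamma)$, see section 7. Then no nonzero perturbation is orthogonal to $Y$ at each instant. We therefore construct perturbations whose effects at different times cancel.

Fix a nonempty open set $\omega\subset\Gamma$ and $\varepsilon>0$. A *pulse* is an expression $V=\delta_0\otimes g+y$, where $\delta_0$ is the Dirac measure at $t=0$, such that $g\in C(\Gamma)$ and $y\in L_1((0,\varepsilon),C(\Gamma))$ vanish outside a compact subset of $\omega$, and

$$(g,e_j)_\Gamma+\int_0^\varepsilon e^{\lambda_js}(y(s),e_j)_\Gamma\,ds=0\qquad\text{for all }j. \tag{5.1}$$

Thus a pulse is a flux that leads from the zero state back to the zero state in time $\varepsilon$. We extend $y$ by zero and define the *responses*

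$$(R_iV)(t)=(K_i(t),g)_\Gamma+\int_0^t(K_i(t-s),y(s))_\Gamma\,ds\quad(t>0),\qquad(R_iV)(t)=0\quad(t\le0).$$

They are integrable, and they vanish for $t>\varepsilon$ by (2.3) and (5.1). For $\psi\in C_c(0,T-\varepsilon)$, the convolution $\psi*V$ in time is continuous on $\bar\Sigma$, and

$$M_i(\psi*V)=\psi*R_iV,\qquad L(\psi*V)(T)=0. \tag{5.2}$$

**Lemma 3** *Let $g_\nu\in C_c(\omega)$ and $g_\nu\rightharpoonup0$. There are pulses $V^\nu=\delta_0\otimes g_\nu+y_\nu$ with $y_\nu\to0$ in $L_1((0,\varepsilon),C(\Gamma))$ and $R_iV^\nu\to0$ in $L_1(\mathbb R)$.*

**Proof:** The functions $z_\nu=\int_\Gamma G(\varepsilon/2,\cdot,\eta)g_\nu(\eta)\,dS_\eta$ tend to zero uniformly. Push $\Gamma$ outward by a small smooth bump with compact support in $\omega$. This gives a smooth domain $\tilde\Omega\supset\Omega$. Choose a ball $B$ with $\bar B\subset\tilde\Omega\setminus\bar\Omega$.

Extend $z_\nu$ by zero and steer it to zero on $[\varepsilon/2,\varepsilon]$ by Theorem 1. Call the solution $\tilde w_\nu$. Since $B$ has positive distance from $\Omega$, estimate (2.1) for $\tilde\Omega$ yields

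$$\|\nabla\tilde w_\nu(t)\|_{C(\bar\Omega)}\le c\,(t-\varepsilon/2)^{-1/2}\|z_\nu\|_\infty .$$

Let $y_\nu$ be the normal derivative of $\tilde w_\nu$ on $\Gamma$ for $\varepsilon/2<t<\varepsilon$, and zero otherwise. It vanishes outside the support of the bump and tends to zero in the stated norm. Green's formula in $\Omega$ gives

$$\frac d{dt}\Big[e^{\lambda_jt}(\tilde w_\nu,e_j)_\Omega\Big]=e^{\lambda_jt}(y_\nu,e_j)_\Gamma .$$

The bracket equals $(g_\nu,e_j)_\Gamma$ at $t=\varepsilon/2$ and zero at $t=\varepsilon$. This proves (5.1).

Finally, $(K_i(t),g_\nu)_\Gamma$ tends to zero for each $t>0$ and is dominated by $ct^{-1/2}$. Hence $R_iV^\nu\to0$ in $L_1(0,\varepsilon)$. □

The next lemma is the main step. Its constant $1/4$ is independent of the box and of the weights.

**Lemma 4** *Let $I\subset(0,T)$ be an open interval and $\omega\subset\Gamma$ a nonempty open set. There is a sequence $z_\nu\in C_c(I\times\omega)$ with*

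$$Mz_\nu=0,\qquad(Lz_\nu)(T)=0,\qquad z_\nu\rightharpoonup0, \tag{5.3}$$

*such that $|z_\nu|\le1$ and $\|z_\nu\|_2\ge\frac14(|I|\,|\omega|)^{1/2}$.*

**Proof:** Choose $\phi_0\in C_c^\infty(I)$ with $0\le\phi_0\le1$ and $\int\phi_0^2\ge|I|/2$. Fix $\varepsilon$ so small that

$$\operatorname{supp}\phi_0+[0,(k+1)\varepsilon]\subset I,\qquad k\varepsilon\int|s\,\hat\phi_0(s)|\,ds\le\frac1{40}. \tag{5.4}$$

Since $\omega$ has no atoms, it carries a Rademacher sequence. Approximating it, we find $g_\nu\in C_c(\omega)$ with $|g_\nu|\le1$, $g_\nu\rightharpoonup0$ and $\int g_\nu^2\ge|\omega|/2$. Let $V^\nu$ be the pulses of Lemma 3.

*Cancellation of the responses.* We form determinants in the commutative convolution ring of compactly supported measures on $\mathbb R$. Let $r\le k$ be the largest order of a nonzero minor of any matrix $(R_iV_j)$ formed from pulses. After renumbering the weights, there are pulses $V_1,\dots,V_r$ with

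$$D=\det(R_iV_j)_{i,j\le r}\ne0.$$

For $r=0$ put $D=\delta_0$. Let $D_j^\nu$ be this determinant with its $j$-th column replaced by $(R_iV^\nu)_{i\le r}$. All these determinants are supported in $[0,k\varepsilon]$, and $D_j^\nu\to0$ in $L_1$. Set

$$Z^\nu=D*V^\nu-\sum_{j=1}^rD_j^\nu*V_j .$$

For every $i\le k$ we have

$$D*R_iV^\nu-\sum_{j=1}^rD_j^\nu*R_iV_j=0. \tag{5.5}$$

Indeed, the left side is the determinant of the responses with rows $1,\dots,r,i$ and columns $V_1,\dots,V_r,V^\nu$. For $i\le r$ it has two equal rows. For $i>r$ it vanishes by the maximality of $r$.

*Choice of the time profile.* Let $s_0$ maximize $|\hat D|$ on $\mathbb R$. Such a point exists because $D\in L_1$ or $D=\delta_0$. The function $\hat D$ is entire of exponential type at most $k\varepsilon$. Bernstein's inequality therefore gives

$$|\hat D(s_0+s)-\hat D(s_0)|\le k\varepsilon\,|s|\,|\hat D(s_0)|,\qquad s\in\mathbb R. \tag{5.6}$$

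Choose $\vartheta\in\{0,\pi/2\}$ so that $a(t)=\phi_0(t)\cos(s_0t+\vartheta)$ satisfies $\int a^2\ge|I|/4$. Put $\phi(t)=\phi_0(t)e^{\mathrm i(s_0t+\vartheta)}/\hat D(s_0)$. Then

$$(\phi*D)(t)=\frac{e^{\mathrm i(s_0t+\vartheta)}}{2\pi}\int\hat\phi_0(s)\,\frac{\hat D(s_0+s)}{\hat D(s_0)}\,e^{\mathrm ist}\,ds.$$

By (5.4) and (5.6), $|\operatorname{Re}(\phi*D)-a|\le1/40$.

*Conclusion.* The function $\zeta_\nu=\operatorname{Re}(\phi*Z^\nu)$ belongs to $C_c(I\times\omega)$. By (5.2) and (5.5), $M\zeta_\nu=0$ and $(L\zeta_\nu)(T)=0$. Since $\phi$, $D$ and the $V_j$ do not depend on $\nu$,

$$\zeta_\nu-\operatorname{Re}(\phi*D)\otimes g_\nu\to0\quad\text{uniformly}.$$

Hence $\zeta_\nu\rightharpoonup0$, and $|\zeta_\nu-a\otimes g_\nu|\le1/20$ for large $\nu$. Moreover, $\|a\otimes g_\nu\|_2^2\ge|I|\,|\omega|/8$. As $\frac{20}{21}\big(8^{-1/2}-\frac1{20}\big)>\frac14$, a tail of the sequence $z_\nu=\frac{20}{21}\zeta_\nu$ has all the required properties. □

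A function on $\Sigma$ is *Riemann integrable* if it is bounded and continuous at almost every point.

**Lemma 5** *Let $\mu\ge0$ be Riemann integrable on $\Sigma$. There is a sequence $z_\nu\in C(\bar\Sigma)$ that satisfies (5.3), $|z_\nu|\le\mu$ and $\|z_\nu\|_2\ge\frac18\|\mu\|_2$.*

**Proof:** The lower Riemann sums of $\mu^2$ converge to its integral. Hence there are finitely many disjoint open boxes $Q_j=I_j\times\omega_j$ such that $\mu_j=\inf_{Q_j}\mu$ satisfies $\sum\mu_j^2|Q_j|\ge\frac14\|\mu\|_2^2$. Multiply the sequence of Lemma 4 for $Q_j$ by $\mu_j$, and sum over $j$. □

**Theorem 2** *Let $b$ be continuous on $\bar\Sigma\times\mathbb R\times[-1,1]$ and strictly increasing in $u$. Let $u:\Sigma\to[-1,1]$ be Riemann integrable, with state $w$. Assume that*

*(a) $b$ does not depend on $w$, or (b) $\sup|u|<1$.*

*Then, for arbitrary weights and every $\varepsilon>0$, the control $u$ has an exact rounding whose state $\tilde w$ satisfies $\tilde w(T)=w(T)$ and $\|\tilde w-w\|_\infty\le\varepsilon$.*

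**Proof:** We modify the flux, on which the moments depend affinely. Define its margin by

$$\mu[v]=\min\{\,b(\cdot,\cdot,w[v],1)-v,\ \ v-b(\cdot,\cdot,w[v],-1)\,\}.$$

Let $\mathcal V$ consist of the Riemann integrable $v$ with $\mu[v]\ge0$ in case (a), and with $\inf\mu[v]>0$ in case (b). These functions are bounded by $\sup|b|$ and have Riemann integrable margins. The flux $v^0$ of $u$ lies in $\mathcal V$. In case (b) this follows from strict monotonicity and compactness.

Given $v^l\in\mathcal V$, apply Lemma 5 to $\frac12\mu[v^l]$. Then

$$\mu[v^l+z_\nu]\ge\tfrac12\mu[v^l]-\lambda_b\|Lz_\nu\|_\infty ,$$

where $\lambda_b$ is the Lipschitz constant of $b$ in $w$, and $\lambda_b=0$ in case (a). By (2.2) and (5.3) we can choose $z^l=z_\nu$ with $\nu$ so large that $v^{l+1}=v^l+z^l\in\mathcal V$ and

$$\|Lz^l\|_\infty\le2^{-l-1}\varepsilon,\qquad|(z^l,v^j)_\Sigma|\le2^{-l}\quad(j\le l).$$

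It follows that $\|v^{l+1}\|_2^2\ge\|v^l\|_2^2+\|z^l\|_2^2-2^{1-l}$. Since the $v^l$ are bounded, $\|v^l\|_2^2$ converges and $\|z^l\|_2\to0$. For $l'>l$,

$$\|v^{l'}-v^l\|_2^2=\|v^{l'}\|_2^2-\|v^l\|_2^2-2\sum_{j=l}^{l'-1}(z^j,v^l)_\Sigma\le\|v^{l'}\|_2^2-\|v^l\|_2^2+2^{2-l}.$$

Thus $v^l\to\tilde v$ in $L_2(\Sigma)$, and $w[v^l]\to\tilde w:=w[\tilde v]$ uniformly. By construction, $M\tilde v=Mv^0$, $\tilde w(T)=w(T)$ and $\|\tilde w-w\|_\infty\le\varepsilon$.

Since $\|\mu[v^l]\|_2\le16\|z^l\|_2\to0$, we have $\mu[\tilde v]=0$ almost everywhere. Therefore $\tilde v=b(\cdot,\cdot,\tilde w,\tilde u)$ for a measurable $\tilde u$ with values $\pm1$, and $\tilde w$ is the state of $\tilde u$.

The set $\{|u|=1\}$ is empty in case (b). In case (a), all margins and all $z^l$ vanish on it, so $\tilde u=u$ there. □

**Corollary 1** *Let (P) be of moment type, with $b=u$ and $\chi$ continuous on $\bar\Sigma\times[-1,1]$. Let $\chi^{**}$ be the convex envelope of $\chi$ in $u$. If the problem with $\chi^{**}$ in place of $\chi$ has a Riemann integrable optimal control, then (P) has an optimal control.*

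**Proof:** The function $\chi^{**}$ is continuous. Hence $C=\{\chi=\chi^{**}\}$ is closed, and it contains $\bar\Sigma\times\{\pm1\}$. Start the preceding iteration at the given optimal control, with

$$\mu[v](t,\xi)=\operatorname{dist}\big((t,\xi,v(t,\xi)),C\big)\le1-|v(t,\xi)|.$$

The function $\chi^{**}(t,\xi,\cdot)$ is affine on $[v-\mu[v],v+\mu[v]]$. Thus $v^l\pm z^l$ are both feasible, and the mean of their convexified costs is the convexified cost of $v^l$. By induction, every $v^l$ solves the convexified problem. So does the strong limit, whose graph lies in $C$ almost everywhere. Since $\chi\ge\chi^{**}$, this limit solves (P). □

**Remark 2** For nonlinear $b$, condition (b) cannot be dropped. Take $\varphi\in C^\infty(\bar\Omega)$ with $\partial\varphi/\partial n=0$ and $\tau\varphi\ge0$, such that $\Gamma_1=\{\tau\varphi>0\}$ is neither empty nor dense. For the weights $\Phi_1=\varphi$ and $\Phi_2=\varphi-\Delta\varphi$, every flux $v$ satisfies $m_1'+m_2=(\varphi,v)_\Gamma$.

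Let $u^*\in U^{ad}$ be smooth, equal to $1$ on $(0,T)\times\Gamma_1$, and not bang-bang. Put $w^*=w[u^*]$ and $b=u-\arctan^2(w-w^*(t,\xi))$. A twin $\tilde u$ of $u^*$ satisfies

$$\int_{\Gamma_1}\varphi\,\big[1-\tilde u+\arctan^2(\tilde w-w^*)\big]\,dS=0\quad\text{for almost all }t.$$

Hence $\tilde w-w^*$ has zero Cauchy data on $(0,T)\times\Gamma_1$. Holmgren's theorem gives $\tilde w=w^*$, and then $\tilde u=u^*$.

## 6 Measurable controls

Every $\tilde u\in U^{ad}$ with

$$\tilde u(t)-u(t)\perp Y\quad\text{for almost all }t \tag{6.1}$$

is a twin of $u$ when $b=u$. We show that a typical control has no other twins.

Besides the $L_2$-metric, we use on $U^{ad}$ the metric $d_T(u,u')=|\{t:u(t)\ne u'(t)\}|$ of EKELAND [5]. Both metrics are complete, and $\|u-u'\|_2^2\le4|\Gamma|\,d_T(u,u')$.

**Theorem 3** *Let $b=u$, and let $\mathcal R$ be the set of $u\in U^{ad}$ all of whose twins satisfy (6.1). Then $\mathcal R$ is a dense $G_\delta$-set in both metrics. In particular, every admissible control can be brought into $\mathcal R$ by changing it on a set of times of arbitrarily small measure.*

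**Proof:** Fix $i$, $\lambda$, a sign $\sigma=\pm1$, and rational numbers $t_0\in(0,T)$ and $\varepsilon>0$. Let

$$\mathcal O=\{u\in U^{ad}:\ \sigma\Lambda_{i\lambda}(t_0,\tilde u-u)<\varepsilon\ \text{ for all twins }\tilde u\text{ of }u\}.$$

The set $\mathcal R$ is the intersection of these countably many sets. By Baire's theorem it suffices to show that $\mathcal O$ is $L_2$-open and $d_T$-dense.

Let $u_\nu\notin\mathcal O$ converge to $u$ in $L_2$, and let $\tilde u_\nu$ be twins that violate the inequality. A weak-$*$ cluster point of $(\tilde u_\nu)$ is a twin of $u$ by (2.2), and it violates the inequality too. Hence $\mathcal O$ is open.

For density, take $t_1\in(t_0,T)$. For $\theta\in C_c^\infty(t_0,t_1)$ put

$$p_\theta(s,\xi)=\int_s^T\theta(t)K_i(t-s,\xi)\,dt .$$

This function is integrable on $\Sigma$, vanishes for $s>t_1$, and satisfies $(p_\theta,v)_\Sigma=\int\theta\,M_iv\,dt$. If a bounded $v$ vanishes for $t>t_0$ and annihilates all $p_\theta$, then $\Lambda_{i\lambda}(t_0,v)=0$ by Lemma 1. The Hahn–Banach theorem therefore gives some $p=p_\theta$ with

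$$\|p-\sigma e^{\lambda s}f_{i\lambda}\|_{L_1((0,t_0)\times\Gamma)}<\varepsilon/2.$$

Given $u\in U^{ad}$, put $u'=-\operatorname{sign}p$ on $(t_0,t_1)\times\Gamma$ and $u'=u$ elsewhere. Every twin $\tilde u$ of $u'$ satisfies $p\,(\tilde u-u')\ge0$ on this strip. Since $|\tilde u-u'|\le2$,

$$0=(p,\tilde u-u')_\Sigma\ge\int_0^{t_0}(p,\tilde u-u')_\Gamma\,ds>\sigma\Lambda_{i\lambda}(t_0,\tilde u-u')-\varepsilon .$$

Thus $u'\in\mathcal O$, while $d_T(u,u')\le t_1-t_0$ is arbitrarily small. □

**Theorem 4** *For given $\Omega$, $w_o$ and weights, the following statements are equivalent.*

*(i) $Y$ is thin.*

*(ii) For $b=u$, every admissible control has an exact rounding.*

*(iii) Every problem of moment type with a feasible control has an optimal control.*

*If $k=1$ and $Y$ is not thin, there is an unsolvable problem of moment type with $b=u$, affine $\Psi$, smooth $\chi$, and an admissible control that satisfies (1.4) strictly.*

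**Proof:** Assume (i). Lemma 2 with $X=Y$, $\beta(u)=u$, $u_{1,2}=\pm1$ and $\theta_{1,2}=(1\pm u)/2$ gives (ii).

For (iii), take a minimizing sequence along which $b(u^\nu)\rightharpoonup\bar\beta$ and $\chi(u^\nu)\rightharpoonup\bar\chi$. Its moments converge uniformly to $m^o+M\bar\beta$. Lemma 2 and Remark 1 give a control $u$ with these moments and with $\int_\Sigma\chi(u)=\int_\Sigma\bar\chi$. This control is optimal.

Now suppose that $Y$ is not thin. Then some compact $\omega\subset\Gamma$ of positive measure carries no bounded nonzero $g\perp Y$. Let $\mathcal C\subset(T/2,T)$ be compact, nowhere dense and of positive measure, and put $E=\mathcal C\times\omega$. We claim that

$$v\in L_\infty(\Sigma),\quad v=0\text{ outside }E,\quad Mv=0\qquad\Longrightarrow\qquad v=0. \tag{6.2}$$

Indeed, Lemma 1 gives $\Lambda_{i\lambda}(t_0,v)=0$ for all $t_0$ in the dense set $(0,T)\setminus\mathcal C$. Hence $v(t)\perp Y$ almost everywhere, and so $v=0$.

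By (6.2), the control $1-1_E$ has no exact rounding. Thus (ii) fails.

Next let $0<\delta<1$ and $u^*=\delta1_E$. Choose sets $E_\nu\subset E$ with $1_{E_\nu}\rightharpoonup u^*$. Take a smooth $a\ge0$ on $\bar\Sigma$ whose zero set is $E$, and put

$$b=u,\qquad\chi=u^2\big((1-u)^2+a(t,\xi)\big).$$

Then $\int_\Sigma\chi(u)=0$ holds exactly for the indicator functions of subsets of $E$. By (6.2), none of them is a twin of $u^*$. Take $\Psi(m)=\|m-m^o-Mu^*\|_\infty$ and large $c_i$. The infimum is then zero and is not attained. Thus (iii) fails.

Finally, let $k=1$. There is $\bar u\in U^{ad}$ with $M\bar u<0$ on $[T/2,T]$. Otherwise, separation from the open negative cone would give a probability measure $\pi$ on $[T/2,T]$ that annihilates the range of $M$. This would imply

$$\sum_\lambda e^{\lambda s}\Big(\int e^{-\lambda t}\,d\pi(t)\Big)f_{1\lambda}=0\qquad(0<s<T/2).$$

As in Lemma 1, all $f_{1\lambda}$ would vanish, and $Y=\{0\}$ would be thin.

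Fix $\delta$ so small that $M\bar u<Mu^*$ on $[T/2,T]$. Put

$$c_1=m^o+Mu^*+\kappa\,(T/2-t)_+,\qquad\Psi(m)=\int_{T/2}^T(c_1-m)\,dt,$$

with $\kappa>0$ so large that $\bar u$ satisfies (1.4) strictly. Feasible controls have nonnegative cost. For fixed $\theta\in(0,1)$ and large $\nu$, the control $(1-\theta)1_{E_\nu}+\theta\bar u$ is strictly feasible, with cost $O(\theta)+o(1)$. So the infimum is zero.

A feasible control of zero cost would be the indicator function of a subset of $E$, with $M(u-u^*)=0$ on $[T/2,T]$. On $[0,T/2]$ this equality holds trivially. This contradicts (6.2). □

**Remark 3** For $\Phi_1$ and $w_o$ as in [20], the last example belongs, up to an additive constant, to the class studied there. Suppose that the discrete moments converge uniformly in $t$ and $u$, as in [20, section 4]. By Proposition 1, the problems $(P_h)$ without the additional restriction are solvable for small $h$. The strictly feasible controls above show that $\limsup_{h\to0}\min(P_h)\le0$. Hence no sequence of their optimal controls with $h\to0$ converges strongly in $L_2(\Sigma)$, since the limit would solve (P).

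## 7 Discussion of the thinness condition

If every weight is a finite sum of eigenfunctions, then $Y$ is finite-dimensional and hence thin. An example is the mean temperature, $\Phi=1$.

The space $Y$ is also thin if $\Omega$ and all weights are invariant under the rotations in the first two coordinates. The functions in $Y$ are then constant on the orbits. Given $\omega$, take $g=1_\omega(\vartheta-\bar\vartheta)$, where $\vartheta\in[0,2\pi)$ is the polar angle and $\bar\vartheta$ is its mean over the part of the orbit in $\omega$. This covers point values on the axis of a solid of revolution in $\mathbb R^3$.

Generic weights lie at the opposite extreme. Let $\mathcal X$ be a Banach space, continuously embedded in $L_1(\Omega)$, in which the finite sums of eigenfunctions are dense. Examples are $L_2(\Omega)$, $C(\bar\Omega)$ and the spaces $W_p^\sigma(\Omega)$ with $\sigma<1+1/p$ used in [20].

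**Proposition 2** *The space $Y$ is dense in $L_1(\Gamma)$ in each of the following cases.*

*(a) $\Phi_1$ belongs to a certain dense $G_\delta$-subset of $\mathcal X$.*

*(b) All eigenvalues are simple, and $\Phi_1=\delta_{\xi_1}$ with $\xi_1\in\Omega$ outside a certain null set.*

**Proof:** For every $j_0$, the traces $\tau e_j$ with $j>j_0$ span a dense subspace of $L_1(\Gamma)$. To see this, let a bounded $g$ annihilate them. Then

$$(g,\tau y)_\Gamma=\Big(\sum_{j\le j_0}(g,e_j)_\Gamma\,e_j,\ y\Big)_\Omega\qquad\text{for all }y\in H^1(\Omega).$$

Testing with $y\in C_c^\infty(\Omega)$ shows that the finite sum vanishes. Hence $g=0$.

In case (b), exclude the nodal sets of the eigenfunctions, which are null sets by analyticity. Then $Y$ contains every $\tau e_j$.

For (a), let $Y_\Phi$ be the space associated with the single weight $\Phi$. For $f\in L_1(\Gamma)$ and $\varepsilon>0$, the set $\{\Phi\in\mathcal X:\operatorname{dist}(f,Y_\Phi)<\varepsilon\}$ is open. To prove that it is dense, let $\Phi^0$ be a finite sum of eigenfunctions. Choose a finite sum $y$ of eigenfunctions with larger eigenvalues such that $\|\tau y-f\|_1<\varepsilon$. Then $\tau y\in Y_{\Phi^0+\delta y}$ for every $\delta\ne0$. Now intersect over a countable dense set of $f$ and over rational $\varepsilon$. □

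The bang-bang controls form a closed nowhere dense subset of $U^{ad}$ in both metrics. Theorem 3 therefore gives the following result.

**Corollary 2** *Let $b=u$, $k=1$, and let $\Phi_1$ be as in Proposition 2. All $u$ in a dense $G_\delta$-subset of $U^{ad}$ are determined, among all admissible controls, by the scalar function $m_1$ on $[0,T]$, and have no bang-bang twin.*

In particular, Riemann integrability cannot be dropped from Theorem 2(a).

We finish with a complete answer for sensors in the plane. A *sensor with centre $\xi_i$* is a nonzero weight that is invariant under rotations about $\xi_i$ and is supported in a closed disc about $\xi_i$ contained in $\Omega$. Both $\delta_{\xi_i}$ and smooth radial bumps are sensors. We write $d(\xi)=|\xi-\xi_1|$ and $d_0=\min_\Gamma d$.

**Lemma 6** *Let $n=2$ and let $\Phi_1$ be a sensor with centre $\xi_1$. There are $r_0>d_0$ and a function $a(r,\xi)$, defined for $\xi\in\Gamma$ and $d(\xi)\le r\le r_0$, with the following properties. Both $a$ and $\partial_ra$ are continuous, $a(d(\xi),\xi)>0$, and every bounded $g\perp Y$ satisfies*

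$$\int_{\Gamma\cap\{d<r\}}\frac{a(r,\xi)\,g(\xi)}{\sqrt{r-d(\xi)}}\,dS_\xi=0\qquad\text{for almost all }r\in(d_0,r_0). \tag{7.1}$$

**Proof:** Put $\kappa_j=\sqrt{\lambda_j-1}$ and

$$W(r,\xi)=\sum_j\frac{\sin\kappa_jr}{\kappa_j}\,e_j(\xi_1)e_j(\xi),$$

where the quotient means $r$ if $\kappa_j=0$. This is a tempered distribution in $r$ with values in $C^\infty(\bar\Omega)$. It is the Neumann wave kernel with source $\xi_1$, and it vanishes for $|r|<d(\xi)$.

*Step 1: the distribution $y=(W,g)_\Gamma$ vanishes for $r>0$.* Let $\varphi$ be the image of $\Phi_1$ under $\xi\mapsto(\xi-\xi_1)\cdot\mathbf e$, for a unit vector $\mathbf e$. This measure is even and has compact support in $(-d_0,d_0)$. It is nonzero, because $\hat\varphi$ determines the Fourier transform of the radial measure $\Phi_1$.

The mean value formula for the Helmholtz equation, applied to $e_j$ and to a plane wave, gives $\int e_j\,d\Phi_1=\hat\varphi(\kappa_j)e_j(\xi_1)$. Therefore

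$$\varphi*y=\sum_\lambda\frac{\sin(r\sqrt{\lambda-1})}{\sqrt{\lambda-1}}\,(f_{1\lambda},g)_\Gamma=0 .$$

Split $y=y_++y_-$, with supports in $\pm[d_0,\infty)$. The two convolutions $\varphi*y_\pm$ have disjoint supports, so $\varphi*y_+=0$. Taking Laplace transforms gives $y_+=0$.

*Step 2: the form of $W$ on $\Gamma$.* For $0<r<d_0$, $W$ equals the free wave $W_0=(2\pi)^{-1}(r^2-d^2)_+^{-1/2}$. Let $h_0(s)=s_+^{-1/2}$, and let $h_j$ be the primitive of $h_{j-1}$ that vanishes for $s<0$. For any $q\geq2$, Taylor's formula gives, near $\Gamma$,

$$W_0=\sum_{j=0}^qa_j(\xi)\,h_j(r-d)+\rho_0,$$

with smooth $a_j$, $a_0>0$ and $\rho_0\in C^q$.

On the compact set $\Gamma_0=\Gamma\cap\{d=d_0\}$ we have $\partial_nd=1$. The method of characteristics therefore solves the following Cauchy problems near $\Gamma_0$, with $a_{-1}=\tilde a_{-1}=0$:

$$|\nabla\tilde d|=1,\qquad\text{with }\ \tilde d=d,\ \ \partial_n\tilde d=-\partial_nd\ \text{ on }\Gamma,$$

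$$2\nabla\tilde d\cdot\nabla\tilde a_j+\tilde a_j\Delta\tilde d=\Delta\tilde a_{j-1},\qquad\text{with }\ (a_j-\tilde a_j)\,\partial_nd=\partial_n(a_{j-1}+\tilde a_{j-1})\ \text{ on }\Gamma.$$

For small $\eta>0$, the solutions are defined on the collar of all points $\xi-s\,n(\xi)$ with $\xi\in\Gamma$, $d(\xi)\le d_0+\eta$ and $0\le s\le\eta$. There $\tilde d\ge d(\xi)+s/2$. Hence, for $r\le r_0:=d_0+\eta/4$, the reflected wave

$$W_1=\sum_{j=0}^q\tilde a_j\,h_j(r-\tilde d)$$

vanishes near the relative boundary of the collar in $\bar\Omega$. We extend it by zero. The equations above yield

$$(\partial_r^2-\Delta)W_1=-\Delta\tilde a_q\,h_q(r-\tilde d),\qquad\partial_n(W_0+W_1)=\partial_n(a_q+\tilde a_q)\,h_q(r-d)+\partial_n\rho_0 .$$

Both right sides are of class $C^{q-1}$ and vanish for $r\le d_0$. For large $q$, regularity and uniqueness for the Neumann wave equation give $\rho_1:=W-W_0-W_1\in C^2$ for $0<r\le r_0$. On $\Gamma$ we obtain

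$$W=\sum_{j=0}^q(a_j+\tilde a_j)\,h_j(r-d)+\rho_0+\rho_1 .$$

The $C^2$-function $\rho_0+\rho_1$ vanishes there for $r\le d$, because $W$ and the sum vanish for $r<d$. Thus $a=\sqrt{r-d}\;W$ has the stated regularity, and $a=2a_0>0$ at $r=d$. Step 1 now gives (7.1). □

**Theorem 5** *Let $n=2$ and $b=u$, and let all weights be sensors. Every admissible control has a bang-bang twin if and only if $\Omega$ is a disc and all sensors are centred at its centre. This is also equivalent to statements (i)–(iii) of Theorem 4.*

**Proof:** In the concentric case $Y$ consists of constants, and Theorem 4 applies. Otherwise we may assume that $\Omega$ is not a disc about $\xi_1$. It suffices to find a control without a bang-bang twin, since (ii) then fails.

Consider a component of $\Gamma$ that contains a point with $d=d_0$. If $d$ were constant on it, this component would be the circle $\{d=d_0\}$, and the connected set $\Omega$ would be the enclosed disc. So $d(\Gamma)$ contains an interval starting at $d_0$.

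By Sard's theorem there is a nondegenerate compact interval $P\subset(d_0,r_0)\cap d(\Gamma)$ of regular values of $d|_\Gamma$. Its preimage consists of finitely many smooth arcs $\rho\mapsto\eta_j(\rho)$, $\rho\in P$, with $d(\eta_j(\rho))=\rho$.

Let $g\perp Y$ be bounded. Multiply (7.1) by $(\rho-r)^{-1/2}$ and integrate over $d_0<r<\rho$. This gives

$$\int_{\Gamma\cap\{d<\rho\}}H(\rho,\xi)g(\xi)\,dS_\xi=0,\qquad H(\rho,\xi)=\int_0^1\frac{a(d+s(\rho-d),\xi)}{\sqrt{s(1-s)}}\,ds .$$

Both $H$ and $\partial_\rho H$ are continuous. Differentiating, we obtain for almost all $\rho\in P$

$$\sum_j\alpha_j(\rho)\,g(\eta_j(\rho))=-\int_{\Gamma\cap\{d<\rho\}}\partial_\rho H(\rho,\xi)\,g(\xi)\,dS_\xi . \tag{7.2}$$

The coefficients $\alpha_j=\pi\,a(\rho,\eta_j)\,|\eta_j'|$ are positive and continuous. The right side of (7.2) is continuous on $P$.

Split $P$ into Borel sets $P_+$, $P_-$, $P_0$, each of which meets every subinterval in a set of positive measure. Choose $\delta>0$ with $\delta\sum_j\alpha_j<2\min_j\alpha_j$ on $P$. Define on $\Gamma$

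$$u^*(\xi)=\begin{cases}1,&d(\xi)\in P_+,\\-1+\delta,&d(\xi)\in P_0,\\-1,&\text{otherwise.}\end{cases}$$

Suppose that $g=\tilde u-u^*\perp Y$ for some measurable $\tilde u:\Gamma\to\{\pm1\}$. The left side of (7.2) is nonpositive on $P_+$ and nonnegative on $P_-$. The continuous right side must therefore vanish identically. Almost everywhere on $P_0$ this gives

$$\sum_j\alpha_j\,\big(\tilde u(\eta_j)+1\big)=\delta\sum_j\alpha_j .$$

The left side is either zero or at least $2\min_j\alpha_j$, whereas the right side lies strictly between these values. Hence no such $\tilde u$ exists.

By Theorem 3 there is $u\in\mathcal R$ with $u(t)=u^*$ on a set of times of positive measure. A bang-bang twin of $u$ would satisfy (6.1) at almost all of these times, which we have just excluded. □

**Remark 4** The controls constructed in Theorem 2 are only known to be measurable. We do not know a counterpart of Theorem 4 for boundary conditions that are nonlinear in $w$, nor a geometric classification of sensors for $n\ge3$.
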